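# Q-learning without regularization in convergently non-stationary environments: Bisimulation features and time scales

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Stochastic approximation; Representation learning

## Abstract

Q-learning on top of learned features is known to converge when the features converge, provided that it is heavily regularized. We ask whether the rule that trains the features can take over the role of the regularizer, and show that the semi-gradient bisimulation update, written with inner products, does. If the representation is updated at least as fast as the value weights and converges to a limit of full rank, then ordinary off-policy Q-learning converges. The hidden layers and the data distribution are arbitrary, and the bisimulation loss need not be small. The conclusion can fail under the customary order of time scales, in which the features are slower. For the fitted version of the method over a Bellman-complete hidden layer, we prove without any convergence hypothesis that the values obey the tabular bound at every width, and that the approximation error decays geometrically with the width.

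## 1. Introduction

A reinforcement learning agent estimates the discounted reward that follows each action in each state, and uses these estimates to act. In large problems, the estimates are usually linear combinations of features computed by a neural network. The weights of the combination are learned by Q-learning, while the features are often trained with a separate loss.

However, Q-learning can diverge even when the features are fixed [1,21]. Carvalho et al. [4] studied features that change but have a limit, a case of what they call a convergently non-stationary environment (CNE). They proved that a regularized Q-learning method converges in this setting, and proposed three losses for training the features, one of them based on bisimulation. The regularization is costly: with $K$ features, it amounts to replacing the discount factor by a number below $1/K$.

In that analysis, the loss serves only to make the features converge, and the regularizer has to cope with every possible limit. But the limit is a stationary point of the feature update, so it is not arbitrary. *Can the feature update exclude the limits on which Q-learning fails, and so make the regularizer unnecessary?*

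We answer this question for the bisimulation update, written with inner products and without differentiating the target. We show that (i) in every full-rank CNE produced by this update, Q-learning converges with no regularization, projection or target network, as long as the features are not slower than the value weights; that (ii) this condition on the time scales cannot be dropped for control, although it is unnecessary for prediction; and that (iii) when the loss is minimized exactly over a Bellman-complete hidden layer, no width, however small, causes divergence.

These results concern features that may fit their loss badly, as is normal for narrow networks. The underlying reason is that the last feature layer is stationary only if it solves a Lyapunov equation for the value update.

## 2. Background

We first fix the notation, the learning problem and the type of non-stationarity.

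**Notation** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. Given a distribution $\mu$, we let $\|q\|_\mu^2=\mathbb E_\mu[q^2]$.

### 2.1. Markov decision processes

Let $(\mathcal X,\mathcal A,P,r,\gamma)$ be a finite Markov decision process (MDP), with $\gamma\in(0,1)$ and sampled rewards in $[-r_{\max},r_{\max}]$. We abbreviate $z=(x,a)$. The optimal value function $q^*$ is the fixed point of the Bellman operator

$$(\mathrm Hq)(z)=\mathbb E\Big[r+\gamma\max_{a'}q(x',a')\;\Big|\;z\Big].$$

Policies are deterministic, and $\pi$ is greedy for $q$ if $\pi(x)$ maximizes $q(x,\cdot)$ at every state. Evaluation of a fixed policy, or prediction, is the case $|\mathcal A|=1$, after the policy is absorbed into the dynamics.

As in [4], the data are independent transitions $(z,r,x')$, with $z$ drawn from a fixed distribution $\mu$. We assume no relation between $\mu$ and the dynamics.

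### 2.2. Reinforcement learning

Given features $\phi:\mathcal X\times\mathcal A\to\mathbb R^K$ and a policy $\pi$, define

$$\Sigma=\mathbb E[\phi(z)\phi(z)^T],\qquad b=\mathbb E[r\,\phi(z)],\qquad C_\pi=\mathbb E[\phi(z)\phi(x',\pi(x'))^T].$$

The mean update of Q-learning at $q=\phi^Tv$ is the Lipschitz function

$$f(v)=b+(\gamma C_\pi-\Sigma)v,\qquad \pi\text{ any policy greedy for }\phi^Tv.\tag{1}$$

Its zeros are the solutions of the projected Bellman equation $q=\Pi\mathrm Hq$, where $\Pi$ is the projection in $L^2(\mu)$ onto the span of the features. This equation need not have a solution.

### 2.3. Convergently non-stationary environments

In a CNE with converging representations [4, Definition 1], the parameters of the features have a limit. Theorem 2 of [4] assumes in addition that $\|\phi\|\le1$, that $\Sigma\succeq\sigma I$ with $\sigma>0$, and that the features move on a slower time scale than $v$. It proves convergence when the update includes a projection and weight decay, and the term $\Sigma v$ in (1) is multiplied by some $\xi>\gamma/\sigma$. Leaving weight decay aside, the limit is a multiple of the projected solution for the discount factor $\gamma/\xi<\sigma\le1/K$.

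We consider networks whose features end in a linear layer:

$$\phi_t(z)=W_t\psi_t(z),\qquad W_t\in\mathbb R^{K\times d}.$$

The hidden features $\psi_t$ may be produced from the past by any architecture and any training rule.

**Definition 1** *(Full-rank CNE).* We denote by $\mathcal E$ the event that $W_t$ and $\psi_t$ converge and that the limit features $\phi_\infty$ have a positive-definite matrix $\Sigma$.

## 3. Related work

Convergence of Q-learning with linear features is usually obtained from a condition relating the data to all greedy policies [14], or from regularization [4,12,22,24]. Gallici et al. [9] combine layer normalization with regularization to stabilize temporal-difference learning. Suitable on-policy exploration keeps the iterates bounded [15], but does not guarantee convergence [13]. Training the features slowly on a separate loss, with a fast linear layer on top, is the design of two-timescale networks [6].

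Ghosh and Bellemare [10] identified representations that make the evaluation of a fixed policy stable. The closest work to ours is that of Pavse et al. [17], which builds on bisimulation metrics [8,23] and their kernel form [5]. The update we study is theirs, up to the choice of reward kernel and the use of greedy actions. They prove that least-squares evaluation of a fixed policy is stable when the features solve the kernel equation exactly. We remove this realizability condition and cover control, for the coupled stochastic algorithm.

Several of our tools are borrowed. Lyapunov equations characterize the stability of fitted evaluation [18]. That truncating a Gramian preserves stability is the principle behind balanced model reduction [16,19], which suggested Proposition 1 and Theorem 2. Tang et al. [20] track a Gram matrix under a semi-gradient feature update, in order to rule out collapse. The proof of Theorem 1 uses the scaling argument of Borkar and Meyn [3], and Krasovskii's idea of taking the norm of the velocity as a Lyapunov function [11].

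## 4. Incrementally learned features

We begin with the setting of [4], in which the features and the value weights are both updated from samples.

### 4.1. Bisimulation updates

At step $t$, let $q_t=\phi_t^Tv_t$ and choose a policy $\pi_t$ that is greedy for $q_t$. Draw two independent transitions $(z,r,x')$ and $(\tilde z,\tilde r,\tilde x')$, and put $z'=(x',\pi_t(x'))$ and $\tilde z'=(\tilde x',\pi_t(\tilde x'))$. The bisimulation error is

$$e_t=r\tilde r+\gamma\,\phi_t(z')^T\phi_t(\tilde z')-\phi_t(z)^T\phi_t(\tilde z),\tag{2}$$

and the updates are

$$W_{t+1}=W_t+\beta_t\,e_t\big(\phi_t(z)\psi_t(\tilde z)^T+\phi_t(\tilde z)\psi_t(z)^T\big),\tag{3}$$

$$v_{t+1}=v_t+\alpha_t\big(r+\gamma q_t(z')-q_t(z)\big)\phi_t(z).\tag{4}$$

Update (4) is ordinary Q-learning. Update (3) is a gradient step on $e_t^2/2$ in which the first two terms of (2) are held fixed. It depends on $v_t$ only through the greedy actions. The bisimulation loss of [4, Appendix C.2] compares distances and differentiates the target. Section 4.2 shows that both differences matter.

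**Assumption 1.** The learning rates are deterministic and positive, with $\sum_t\alpha_t=\sum_t\beta_t=\infty$ and $\sum_t(\alpha_t^2+\beta_t^2)<\infty$. Moreover, $\alpha_t/\beta_t$ is non-increasing, or $|\mathcal A|=1$.

The assumption allows any constant ratio between the two rates, and also faster features.

To see what (3) does, observe that $(W_{t+1}-W_t)W_t^T=\beta_tZ_t$, where

$$Z_t=e_t\big(\phi_t(z)\phi_t(\tilde z)^T+\phi_t(\tilde z)\phi_t(z)^T\big).$$

The two transitions are independent, so each term of the expectation factorizes. The conditional mean of $Z_t$ is therefore $2D_{\pi_t}$, evaluated at the current features, with

$$D_\pi=bb^T+\gamma C_\pi C_\pi^T-\Sigma^2.\tag{5}$$

At a stationary point, $D_\pi=0$, whatever the value of the loss. Given $b$ and $\Sigma$, we call a matrix $C$ *balanced* if $bb^T+\gamma CC^T\preceq\Sigma^2$.

**Proposition 1.** *Let $\Sigma\succeq\sigma I$ with $\sigma>0$, and let $C$ be balanced. Put $\kappa=(1-\sqrt\gamma)\sigma$. Then:*

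1. *$\|\Sigma^{-1}(\theta b+\gamma Cv)\|^2\le\theta^2+\gamma\|v\|^2$ for all $\theta\in\mathbb R$ and $v\in\mathbb R^K$;*
2. *$v^T\Sigma^{-1}(\gamma C-\Sigma)v\le-\kappa\,v^T\Sigma^{-1}v$ for all $v$;*
3. *the equation $(\Sigma-\gamma C)v=b$ has exactly one solution, and it satisfies $\|v\|^2\le1/(1-\gamma)$.*

**Proof.** The $K\times(K+1)$ matrix $U=\Sigma^{-1}[\,b,\ \sqrt\gamma\,C\,]$ satisfies $UU^T\preceq I$. Applying $U$ to $(\theta,\sqrt\gamma\,v)$ gives assertion 1. By the case $\theta=0$, the left side of assertion 2 is at most $-(1-\sqrt\gamma)\|v\|^2$, and $\|v\|^2\ge\sigma v^T\Sigma^{-1}v$. Assertion 2 makes $\Sigma-\gamma C$ invertible. By the case $\theta=1$, the solution satisfies $\|v\|^2\le1+\gamma\|v\|^2$. □

For control, Proposition 1 is not enough. The greedy policy may switch forever, and (3) says nothing about policies that are not visited. In particular, the projected Bellman operator of the limit features need not be a contraction. Our main result shows that convergence holds nonetheless.

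For given features and a given policy, let $\ell=\mathbb E\big[\mathbb E[e\mid z,\tilde z]^2\big]$, with $e$ as in (2). This is at most the training loss $\mathbb E[e^2]$.

**Theorem 1.** *Consider (3) and (4) under Assumption 1. With probability 1 on $\mathcal E$, the weights $v_t$ converge to some $v_\infty$, and $q_\infty=\phi_\infty^Tv_\infty$ solves the projected Bellman equation with the original discount factor. Moreover,*

$$\|v_\infty\|^2\le\frac1{1-\gamma},\qquad \|\mathrm Hq_\infty-q_\infty\|_\mu^2\le\frac{\sqrt\ell}{1-\gamma},$$

*where $\ell$ is computed with $\phi_\infty$ and any policy greedy for $q_\infty$.*

**Proof Sketch.** The full proof is in Appendix B.1. Since $W_tW_t^T$ converges, $D_{\pi_t}$ averages to zero over every interval of the time scale of $v$. Hence the Jacobian of $f$ along a limit trajectory can be taken to be $\gamma C-\Sigma$ with $C$ balanced, at almost every instant. Proposition 1 then shows that large iterates shrink and that the velocity decays. Finally, each set of greedy policies accounts for at most one limit point. □

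Neither bound involves $\sigma$, $K$ or a coverage coefficient. If $\ell=0$ and $\mu$ has full support, then $q_\infty=q^*$.

The analysis in [4] takes $\beta_t/\alpha_t\to0$. For control, Theorem 1 does not extend to that regime.

**Proposition 2.** *There are an MDP, a distribution $\mu$, a rule for the hidden features with $K=d=3$, initial parameters and a number $t_0$ with the following property. For $\alpha_t=(t+t_0)^{-2/3}$ and $\beta_t=(t+t_0)^{-1}$, with probability at least $1/2$, the event $\mathcal E$ occurs and $v_t$ does not converge.*

**Proof Sketch.** Slow features respond only to the long-run average of $D_{\pi_t}$. In Appendix B.2 we build an attracting cycle of Q-learning along which this average vanishes. □

### 4.2. Example

Take the $v\to2v$ chain [21], with the hidden feature used in [4]. Both states move to the second state, $\mu$ is uniform, $\gamma=0.9$, and $\psi_u=(1+u,\,2+u)$. We give the two states the rewards $-1$ and $1$.

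At $u=0$ we have $\gamma C-\Sigma=0.2\,W^2$, so the equilibrium of Q-learning is unstable for every $W\ne0$. Neither of the following losses excludes these features.

- A loss that compares distances vanishes at $W=2$ for every $u$, since the next states coincide.
- With $u$ frozen at $0$, the loss $\mathbb E[e^2]$ equals $1-W^2/2+cW^4$ for some $c>0$. Full-gradient descent on it therefore has attracting points with $W\neq0$.

Now use (3), and train $u$ by the same semi-gradient step, starting from $W=1$ and $u=0$. In the variables $m=W^2$ and $h=u+3/2$, the mean dynamics are

$$\dot h=2m^2h\,k(h),\qquad \dot m=m-m^2\big(h^2+\tfrac14\big)+2h\dot h,$$

where $k(h)=\gamma(h+\frac12)^2-h^2-\frac14$. The function $k$ is positive between its roots $h_\pm=\frac92\pm2\sqrt5$.

Thus $h$ increases from $3/2$ and stays below $h_+$. The variable $m$ is bounded away from zero, and it is bounded above because $m-h^2$ decreases whenever $m>1$. It follows that $h\to h_+$ and $m\to(h_+^2+\frac14)^{-1}$. The Jacobian at this point is triangular with negative diagonal.

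For $\alpha_t=\beta_t=1/(t+t_0)$, the lock-in result recalled in Appendix A shows that $\mathbb P(\mathcal E)\to1$ as $t_0\to\infty$. By Theorem 1, Q-learning then converges from the divergent initial feature. In the limit, the target kernel is $r\tilde r+1$, which has rank two, and $\ell=1$. The learned feature is stable although it is far from solving the kernel equation.

### 4.3. Discussion

Like Theorem 2 of [4], our theorem assumes that the representation converges and has full rank. We do not prove that (3) always converges, and it does not. If $u$ is frozen at $0$ in the example, the mean dynamics of $W$ blow up. Some such hypothesis is unavoidable, since that architecture has no stable nonzero feature.

Full-rank stationary points are nevertheless common. Fix a policy and an orthonormal hidden layer with $d=K$, and let $c$ and $T$ be the quantities $b$ and $C_\pi$ computed from $\psi$. For invertible $W$, the equation $D_\pi=0$ is the Lyapunov equation

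$$M=cc^T+\gamma TMT^T,\qquad M=W^TW.$$

It has the positive-definite solution $\sum_j\gamma^j(T^jc)(T^jc)^T$ whenever $\sqrt\gamma\,T$ has spectral radius below one and the vectors $T^jc$ span $\mathbb R^K$.

The product $r\tilde r$ in (2) can be replaced by any bounded positive semidefinite kernel of the rewards. This replaces $bb^T$ in (5) by another positive semidefinite matrix. Convergence to a projected solution still holds, because that part of the proof uses only $\gamma CC^T\preceq\Sigma^2$.

## 5. Fitted features

We now remove the hypothesis that the features converge, in exchange for a richer hidden layer and exact minimization.

**Assumption 2.** The hidden features $\psi$ are fixed, and $\mathbb E_\mu[\psi\psi^T]$ is positive definite. Their span $\mathcal L$ contains the expected reward and is closed under $q\mapsto\mathbb E[q(x',\pi(x'))\mid z]$ for every policy $\pi$.

Put $\chi=\max\{\|q\|_\infty:q\in\mathcal L,\ \|q\|_\mu=1\}$. In any MDP, a tabular hidden layer satisfies the assumption when $\mu$ has full support, with $\chi=(\min_z\mu(z))^{-1/2}$. The assumption does not make the $K$-dimensional subspaces of $\mathcal L$ stable, as the $v\to2v$ chain shows.

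The fitted method starts from $W_0=0$ and $q_0=0$. With $\pi_t$ greedy for $q_t$, it takes

$$W_{t+1}\in\arg\min_{W\in\mathbb R^{K\times d}}\mathbb E\Big[\big(r\tilde r+\gamma\phi_t(z')^T\phi_t(\tilde z')-\psi(z)^TW^TW\psi(\tilde z)\big)^2\Big],$$

and lets $q_{t+1}$ be the least-squares fit of $\mathrm Hq_t$ in the span of $\phi_{t+1}=W_{t+1}\psi$.

**Theorem 2.** *Under Assumption 2, let $V=r_{\max}/(1-\gamma)$. For every width $K\ge1$ and every $t$,*

$$\|q_t\|_\infty\le V,\qquad \|q_{t+1}-\mathrm Hq_t\|_\mu\le\gamma^{K/2}V,$$

$$\|q_t-q^*\|_\infty\le\Big(\gamma^t+\frac{\chi\,\gamma^{K/2}}{1-\gamma}\Big)V.$$

**Proof Sketch.** The kernel $\phi_t(z)^T\phi_t(\tilde z)$ dominates $(1-\gamma)q_t(z)q_t(\tilde z)$ in the semidefinite order. Both the Bellman update and the projection preserve this relation. The fit can only decrease the target kernel, whose eigenvalues decay geometrically. Appendix B.3 gives the details. □

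The first bound is the one that holds for tabular value iteration. It holds here in the maximum norm, for off-policy least-squares fits, even with one feature. The last bound shows that a width of order $(1-\gamma)^{-1}\log\big(\chi/(\varepsilon(1-\gamma))\big)$ gives asymptotic error at most $\varepsilon V$. Poor coverage thus costs only logarithmically many features. The theorem does not assert that $q_t$ has a limit.

## 6. Conclusion

The regularizer required in general CNEs can be removed when the last feature layer follows the semi-gradient bisimulation update. Convergence of that layer certifies stability along the trajectory that Q-learning follows, and this suffices for convergence at the original discount factor. For control, the certificate requires features that keep pace with the value weights.

Two questions remain open. One is to find general conditions under which the incremental update converges. The other is whether the failure in Proposition 2, which uses a purpose-built rule for the hidden features, also occurs when they are fixed or trained by gradient steps.

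## Appendix A. Stochastic approximation

We use the following standard facts.

**Martingale sums.** Let $n_{t+1}$ be martingale differences with $\|n_{t+1}\|\le B_t$, where $B_t$ is known at time $t$, and let $\sum_ta_t^2<\infty$ for deterministic $a_t$. Then $\sum_ta_tn_{t+1}$ converges with probability 1 on $\{\sup_tB_t<\infty\}$. To see this, apply the $L^2$ martingale convergence theorem to $n_{t+1}\mathbf 1\{B_t\le j\}$ for each integer $j$.

**Negligible sequences.** Put $s_t=\sum_{j<t}\alpha_j$, and let $[s]$ be the index $t$ with $s_t\le s<s_{t+1}$. We call a bounded sequence $\varepsilon_t$ *negligible* if the functions $s\mapsto\varepsilon_{[\tau+s]}$ tend weakly to zero in $L^2[0,1]$ as $\tau\to\infty$. It suffices that their integrals over subintervals tend to zero. A bounded sequence is therefore negligible if $\varepsilon_t\to0$ or if $\sum_t\alpha_t\varepsilon_t$ converges.

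**Lock-in** [2, Chapter 4]. Consider a stochastic approximation with rates $1/(t+t_0)$, a locally Lipschitz mean field, and martingale-difference noise that is bounded on bounded sets. Suppose that it starts in the domain of attraction of an asymptotically stable equilibrium. Then the probability of converging to that equilibrium tends to one as $t_0\to\infty$. Local bounds suffice because the argument takes place in a compact set. We use this fact only in Section 4.2.

## Appendix B. Bisimulation features: detailed proofs

### B.1. Proof of Theorem 1

Throughout, $\Sigma$, $b$, $C_\pi$, $D_\pi$ and $f$ refer to the limit features. We put $\|v\|_*^2=v^T\Sigma^{-1}v$ and write (4) as

$$v_{t+1}=v_t+\alpha_t(\hat b_t+\hat A_tv_t),\qquad \hat b_t=r\phi_t(z),\qquad \hat A_t=\phi_t(z)\big(\gamma\phi_t(z')-\phi_t(z)\big)^T.$$

On $\mathcal E$, the sequences $\hat b_t$, $\hat A_t$ and $Z_t$ are bounded, whether or not $v_t$ is.

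**Lemma 3.** *With probability 1 on $\mathcal E$, the sequences $\hat b_t-b$, $\hat A_t-(\gamma C_{\pi_t}-\Sigma)$ and $D_{\pi_t}$ are negligible.*

**Proof.** Each of the first two is a bounded martingale difference plus a term that tends to zero, so Appendix A applies.

For the third, let $D^{(t)}$ be the matrix (5) for the features $\phi_t$ and the policy $\pi_t$. There are finitely many policies, so $D^{(t)}-D_{\pi_t}\to0$. On $\mathcal E$,

$$W_{t+1}W_{t+1}^T-W_tW_t^T=4\beta_tD^{(t)}+2\beta_t\big(Z_t-2D^{(t)}\big)+O(\beta_t^2).$$

The left side has a convergent sum, as do the last two terms. Hence $\sum_t\beta_tD^{(t)}$ converges.

If $\alpha_t/\beta_t$ is non-increasing, Abel's test shows that $\sum_t\alpha_tD^{(t)}$ converges. If $|\mathcal A|=1$, then $D^{(t)}$ has a limit, which is zero because $\sum_t\beta_t=\infty$. In both cases $D_{\pi_t}$ is negligible. □

We now fix a sample path on which Lemma 3 holds. The rest of the proof is deterministic.

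Let $v(s)$ interpolate linearly the values $v(s_t)=v_t$. The coefficients are bounded and $\alpha_t\to0$, so there is $L$ such that, for large $s$,

$$\|\dot v(s)\|\le L\big(1+\|v(s)\|\big),\qquad \|v(s)-v_{[s]}\|\le L\alpha_{[s]}\big(1+\|v(s)\|\big).\tag{B.1}$$

Let $\mathcal G(v)$ be the set of policies greedy for $\phi_\infty^Tv$.

**Lemma 4.** *Let $\tau_n\to\infty$ and $R_n\ge1$, with $v(\tau_n)/R_n$ bounded and $1/R_n\to\theta$. Along a subsequence, $v(\tau_n+\cdot)/R_n$ converges uniformly on $[0,1]$ to a Lipschitz function $y$. For almost every $s$, there is a distribution $p(s)$ on $\mathcal G(y(s))$ such that $\bar C(s)=\sum_\pi p_\pi(s)C_\pi$ is balanced and*

$$\dot y=\theta b+(\gamma\bar C-\Sigma)y.\tag{B.2}$$

**Proof.** By (B.1) and Gronwall's inequality, the rescaled functions are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to some $y$, and $v_{[\tau_n+s]}/R_n$ has the same uniform limit.

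Along a further subsequence, each indicator $\mathbf 1\{\pi_{[\tau_n+s]}=\pi\}$ converges weakly in $L^2[0,1]$ to a function $p_\pi$. These functions are nonnegative and sum to one.

Suppose that $\pi\notin\mathcal G(y(s))$. Then some action is strictly better than that of $\pi$ at some state. The features converge and greediness is invariant under positive scaling, so the indicator vanishes at $s$ for large $n$. By dominated convergence, $p_\pi=0$ at almost every such $s$.

By Lemma 3, $\hat b_{[\tau_n+s]}$ converges weakly to $b$, and $\hat A_{[\tau_n+s]}$ converges weakly to $\gamma\bar C(s)-\Sigma$. The rescaled iterates converge uniformly, so we may pass to the limit in the integral form of the recursion. This gives (B.2).

Lemma 3 also gives $\sum_\pi p_\pi(s)D_\pi=0$ almost everywhere. Expanding around $\bar C$,

$$\Sigma^2-bb^T-\gamma\bar C\bar C^T=\gamma\sum_\pi p_\pi(C_\pi-\bar C)(C_\pi-\bar C)^T\succeq0.\qquad\square$$

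By assertion 2 of Proposition 1, every Lipschitz solution of $\dot g=(\gamma\bar C-\Sigma)g$ satisfies $\frac{d}{ds}\|g\|_*^2\le-2\kappa\|g\|_*^2$. Hence

$$\|g(1)\|_*\le e^{-\kappa}\|g(0)\|_*.\tag{B.3}$$

**Lemma 5.** *The sequence $v_t$ is bounded.*

**Proof.** We claim that $\|v(\tau+1)\|_*\le\|v(\tau)\|_*$ whenever both $\tau$ and $\|v(\tau)\|_*$ are large enough. Otherwise the inequality fails at times $\tau_n\to\infty$ with $R_n=\|v(\tau_n)\|_*\to\infty$. Lemma 4 with $\theta=0$ then gives a solution with $\|y(1)\|_*\ge\|y(0)\|_*=1$, contradicting (B.3).

By (B.1), the quantity $1+\|v\|$ grows by at most a constant factor in unit time. Together with the claim, this proves the lemma. □

**Lemma 6.** *We have $f(v(\tau))\to0$ as $\tau\to\infty$.*

**Proof.** Let $\rho=\limsup_\tau\|f(v(\tau))\|_*$, which is finite by Lemma 5. Choose $\tau_n\to\infty$ with $\|f(v(\tau_n+1))\|_*\to\rho$, and apply Lemma 4 with $R_n=1$. The distribution $p(s)$ is supported on greedy policies, so (1) and (B.2) give $\dot y=g$, where $g=f(y)$ is Lipschitz.

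On the closed set $S_\pi=\{s:\pi\in\mathcal G(y(s))\}$, we have $g=b+(\gamma C_\pi-\Sigma)y$. Two Lipschitz functions that agree on a set have the same derivative at almost every point of that set. Thus

$$\dot g=(\gamma C_\pi-\Sigma)g\quad\text{almost everywhere on }S_\pi.$$

Averaging with the weights $p_\pi$ gives $\dot g=(\gamma\bar C-\Sigma)g$ almost everywhere. By (B.3),

$$\rho=\|g(1)\|_*\le e^{-\kappa}\|g(0)\|_*\le e^{-\kappa}\rho,$$

so $\rho=0$. □

**Lemma 7.** *The sequence $v_t$ converges to a zero $v_\infty$ of $f$, and $\|v_\infty\|^2\le1/(1-\gamma)$.*

**Proof.** Let $\bar v$ be a limit point, and apply Lemma 4 with $v(\tau_n)\to\bar v$ and $R_n=1$. By Lemma 6, $\dot y=f(y)=0$, so $y\equiv\bar v$. Consequently, some convex combination $\bar C$ of the matrices $C_\pi$, $\pi\in\mathcal G(\bar v)$, is balanced.

By (1), every zero $v$ of $f$ with $\mathcal G(v)=\mathcal G(\bar v)$ solves $(\Sigma-\gamma\bar C)v=b$. Assertion 3 of Proposition 1 shows that $\bar v$ is the only such zero, and gives the bound on its norm.

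There are finitely many sets of policies, and hence finitely many limit points. The limit set of a bounded continuous curve is connected, so it is a single point. □

**Lemma 8.** *We have $\|\mathrm Hq_\infty-q_\infty\|_\mu^2\le\sqrt\ell/(1-\gamma)$.*

**Proof.** Fix $\pi\in\mathcal G(v_\infty)$, and define

$$h(z)=\big(r(z),\ \sqrt\gamma\,\mathbb E[\phi_\infty(x',\pi(x'))\mid z]\big),\qquad \omega=(1,\sqrt\gamma\,v_\infty).$$

Then $\mathrm Hq_\infty=h^T\omega$, and $\|\omega\|^2\le1/(1-\gamma)$ by Lemma 7.

Let $h_\perp=(I-\Pi)h$, taken coordinatewise, and let $G=\mathbb E_\mu[h_\perp h_\perp^T]$. Since $q_\infty=\Pi\mathrm Hq_\infty$,

$$\|\mathrm Hq_\infty-q_\infty\|_\mu^2=\omega^TG\omega\le\frac{\|G\|_F}{1-\gamma}.$$

Moreover, $\mathbb E[e\mid z,\tilde z]=h(z)^Th(\tilde z)-\phi_\infty(z)^T\phi_\infty(\tilde z)$. Applying $I-\Pi$ in both arguments is an orthogonal projection of $L^2(\mu\otimes\mu)$, and it maps this function to $h_\perp(z)^Th_\perp(\tilde z)$. Therefore

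$$\ell\ge\mathbb E\big[(h_\perp(z)^Th_\perp(\tilde z))^2\big]=\|G\|_F^2.\qquad\square$$

Lemmas 7 and 8 prove Theorem 1.

### B.2. Proof of Proposition 2

**The MDP.** Let $\gamma=0.9$, write $v=(v^0,w^1,w^2)$, and let $\varepsilon\in(0,1)$ be a number to be fixed below. Define

$$\operatorname{clip}(v)^j=\max(w^j,-\varepsilon v^0)-\max(w^j-\varepsilon v^0,0),\qquad B=\begin{pmatrix}6/5&-1/4\\1/4&6/5\end{pmatrix}.$$

For $i=1,2$, the $i$-th coordinate of $B\operatorname{clip}(v)$ has the form $F_i^+(v)-F_i^-(v)$, where $F_i^\pm$ are nonnegative combinations of the maxima above. Each $F_i^\pm$ is thus a maximum of finitely many linear forms. Put $F_0^\pm=0$.

Let $\mu$ be uniform on six pairs $z_{i,\pm}$, $i=0,1,2$, and let $\phi(z_{i,\pm})$ be $\pm\sqrt3$ times the $i$-th unit vector. The reward is $\pm\sqrt3$ at $z_{0,\pm}$ and zero elsewhere. The pair $z_{i,\pm}$ leads to its own absorbing state, whose action features are chosen so that the maximum of $\phi^Tv$ there is $(2\sqrt3/\gamma)F_i^\pm(v)$.

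Then $\Sigma=I$ and $b=(1,0,0)^T$. The equation $\dot v=f(v)$ is a two-unit oscillator with saturation, of a type familiar from cellular neural networks:

$$\dot v^0=1-v^0,\qquad \dot w=-w+B\operatorname{clip}(v).\tag{B.4}$$

**An attracting cycle.** Set $v^0=1$ and measure $w$ in units of $\varepsilon$. The planar system does not depend on $\varepsilon$, and it commutes with rotation by a quarter turn.

Start at $w=(1,y)$ with $y\in[1,1.45]$. While $|w^1|\le1\le w^2$, the solution is

$$w^1(s)=\tfrac54-\tfrac14e^{s/5},\qquad w^2(s)=\tfrac{121}{80}-\tfrac5{96}e^{s/5}+\big(y-\tfrac{701}{480}\big)e^{-s}.$$

The first coordinate reaches $-1$ when $e^{s/5}=9$. The second then equals

$$y_1=\tfrac{167}{160}+9^{-5}\big(y-\tfrac{701}{480}\big)\in(1.04,1.05).$$

Since $w^2$ is concave in $s$, it has not fallen below $1$.

Next, $w$ moves in a straight line towards $(-1.45,0.95)$. It meets the line $w^2=1$ at $(-y',1)$, where

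$$y'=1+0.45\,\frac{y_1-1}{y_1-0.95}.$$

This point is the quarter turn of $(1,y')$.

The map $y\mapsto y'$ is a contraction of $[1,1.45]$ into its interior. Its fixed point gives a periodic orbit $\Gamma$, invariant under quarter turns. The orbit crosses the planes $|w^j|=\varepsilon v^0$ transversally and one at a time, so the return map of (B.4) is smooth near it. The derivative of that map is triangular, with one eigenvalue coming from the contraction and the other from the decay of $v^0-1$. Thus $\Gamma$ is exponentially attracting.

Fix a multiple $T$ of the period such that, near $\Gamma$, the flow over time $T$ at least halves the distance to $\Gamma$.

**The average of $D_\pi$.** Let $\Lambda$ be the diagonal indicator matrix of the unclipped coordinates of $w$. Let $n\in\{-1,0,1\}^2$ hold the signs of the clipped coordinates, and zero elsewhere. Off the switching planes, $\gamma C_\pi$ is the Jacobian of $(0,B\operatorname{clip}(v))$, so

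$$D_\pi=\operatorname{diag}\Big(0,\ \gamma^{-1}B(\Lambda+\varepsilon^2nn^T)B^T-I\Big).$$

On $\Gamma$, at most one coordinate is unclipped at a time. Each is therefore unclipped for a fraction $\lambda\le1/2$ of the time, and $\lambda$ does not depend on $\varepsilon$.

The time average of $\Lambda+\varepsilon^2nn^T$ is symmetric and commutes with the quarter turn, so it equals $(\lambda+\varepsilon^2(1-\lambda))I$. Also $BB^T=\frac{601}{400}I$. We choose $\varepsilon\in(0,1)$ such that

$$\lambda+\varepsilon^2(1-\lambda)=\tfrac{360}{601}.$$

Then $D_\pi$ has mean zero along $\Gamma$.

**The stochastic iteration.** Start with $v_0\in\Gamma$ and $W_0=I$. Let $\psi_t=W_t^{-1}\phi$ as long as $\|W_t-I\|\le1/2$, and freeze $\psi_t$ if this bound ever fails. Until then, $\phi_t=\phi$ and

$$W_{t+1}=W_t+\beta_tZ_tW_t^{-T}.$$

Divide time into consecutive windows, each ending when its sum of $\alpha_t$ first reaches $T$. Let $k$ be the value of $t+t_0$ at the start of a window. The $j$-th window has $k\asymp(t_0^{1/3}+j)^3$ and contains $O(k^{2/3})$ steps. All constants below are independent of $j$ and of large $t_0$.

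Consider the $\alpha_t$-weighted partial sums, within a window, of $Z_t-2D_{\pi_t}$ and of the noise in (4). Stop them if the bound on $W_t$ fails or if $v_t$ leaves a fixed bounded neighborhood of $\Gamma$. By the maximal Azuma–Hoeffding inequality, they exceed $k^{-1/4}$ with probability $O(\exp(-ck^{1/6}))$ for some $c>0$. For large $t_0$, with probability at least $1/2$, this happens in no window. We work on that event.

By Gronwall's inequality, the iterates follow (B.4) within $O(k^{-1/4})$ during each window. Their distance $d_j$ to $\Gamma$ at the start of window $j$ therefore satisfies $d_0=0$ and

$$d_{j+1}\le d_j/2+O(k^{-1/4}).$$

Consecutive values of $k$ have ratio close to one, so $d_j=O(k^{-1/4})$.

In each window, the iterates thus stay within $O(k^{-1/4})$ of a solution that makes a whole number of turns around $\Gamma$. By transversality, the matrices $D_\pi$ of the iterates and of that solution differ for a total time $O(k^{-1/4})$. Hence $\sum_t\alpha_tZ_t=O(k^{-1/4})$ over the window.

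Within the window, $\beta_t/\alpha_t=k^{-1/3}(1+O(k^{-1/3}))$ and $W_t$ varies by $O(k^{-1/3})$. The net change of $W_t$ over the window is therefore $O(k^{-7/12})$, and these changes sum to $O(t_0^{-1/4})$.

For large $t_0$, neither stopping condition is ever met, and $W_t$ converges to an invertible matrix. Thus $\psi_t$ converges and $\mathcal E$ occurs, while $v_t$ circles forever. □

### B.3. Proof of Theorem 2

The method depends on $\psi$ only through its span, so we may assume that $\mathbb E_\mu[\psi\psi^T]=I$. Write $r=\psi^Tc$, $q_t=\psi^Tw_t$ and $M_t=W_t^TW_t$.

By Assumption 2, there is a matrix $T_t$ with $\mathbb E[\psi(x',\pi_t(x'))^T\mid z]=\psi(z)^TT_t$ for every $z$. Then $\mathrm Hq_t=\psi^Tg_t$, where $g_t=c+\gamma T_tw_t$. Up to an additive constant, the feature loss is

$$\|Y_t-W^TW\|_F^2,\qquad Y_t=cc^T+\gamma T_tM_tT_t^T.$$

By the Eckart–Young theorem [7], every best Frobenius approximation of rank at most $K$ to a positive semidefinite matrix keeps its $K$ largest eigenvalues in some orthonormal eigenbasis. Let $Q_t$ be the orthogonal projector onto the range of $M_{t+1}$. It follows that

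$$M_{t+1}=Q_tY_tQ_t\preceq Y_t,\qquad \|(I-Q_t)Y_t(I-Q_t)\|=\lambda_{K+1}(Y_t),\qquad w_{t+1}=Q_tg_t.\tag{B.5}$$

Here $\lambda_{K+1}$ is the $(K+1)$-th largest eigenvalue, taken to be zero if $K\ge d$.

**Lemma 9.** *For every $t$, we have $(1-\gamma)w_tw_t^T\preceq M_t$ and $(1-\gamma)g_tg_t^T\preceq Y_t$.*

**Proof.** The first inequality holds at $t=0$. For real $a$ and $a'$, convexity of the square gives $(1-\gamma)(a+\gamma a')^2\le a^2+\gamma(1-\gamma)a'^2$. If the first inequality holds at time $t$, then

$$(1-\gamma)g_tg_t^T\preceq cc^T+\gamma(1-\gamma)T_tw_tw_t^TT_t^T\preceq Y_t.$$

Multiplying by $Q_t$ on both sides gives the first inequality at time $t+1$. □

**Lemma 10.** *For every $t$ and $z$,*

$$\psi(z)^TY_t\psi(z)\le\frac{r_{\max}^2}{1-\gamma},\qquad \lambda_{K+1}(Y_t)\le\frac{\gamma^Kr_{\max}^2}{1-\gamma}.$$

**Proof.** Define $c_{t,0}=c$ and $c_{t,j}=T_tc_{t-1,j-1}$ for $1\le j\le t$. Each function $\psi^Tc_{t,j}$ is an iterated conditional expectation of the reward, so it is bounded by $r_{\max}$. In particular, $\|c_{t,j}\|\le r_{\max}$.

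Since $M_0=0$ and $M_{t+1}\preceq Y_t$, induction gives

$$Y_t\preceq\sum_{j=0}^t\gamma^jc_{t,j}c_{t,j}^T.$$

The first bound follows. The terms with $j<K$ add up to a matrix of rank at most $K$, and the remaining terms have total norm at most $\gamma^Kr_{\max}^2/(1-\gamma)$. The min-max principle gives the second bound. □

By Lemmas 9 and 10 and by (B.5),

$$q_{t+1}(z)^2\le\frac{\psi(z)^TY_t\psi(z)}{1-\gamma}\le V^2,$$

$$\|q_{t+1}-\mathrm Hq_t\|_\mu^2=\|(I-Q_t)g_t\|^2\le\frac{\lambda_{K+1}(Y_t)}{1-\gamma}\le\gamma^KV^2.$$

The difference $q_{t+1}-\mathrm Hq_t$ belongs to $\mathcal L$, and $\mathrm H$ is a $\gamma$-contraction in the maximum norm. Therefore

$$\|q_{t+1}-q^*\|_\infty\le\gamma\|q_t-q^*\|_\infty+\chi\gamma^{K/2}V.$$

Iterating from $\|q_0-q^*\|_\infty\le V$ completes the proof. □
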